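# Sample Complexity of Lossless and Lossy Goal-Conditioned Hierarchies

Claude

*Autonomous unpublished manuscript*

## Abstract

The known lower bound for goal-conditioned Hierarchical Reinforcement Learning (HRL), due to Robert, Pike-Burke and Faisal, charges each level for its own learning problem. We prove a polynomially larger bound that also charges for the interaction between the levels. With $S_h$ high-level states, $S_l$ low-level states, $G\le S_h$ sub-goals, $A$ actions and horizon $H$, the interaction costs

$$\Omega\Big(\big[S_l^2GA+S_hG\min(S_h,S_lG)\big]\,\frac{H(\Delta+\epsilon)}{\epsilon^2}\Big)$$

episodes, where $\Delta$ bounds the return lost by using a hierarchical policy. The cost remains at $\Delta=0$. Even when an optimal flat policy is hierarchical, a good hierarchical policy can be quadratically harder to learn than a good flat one. We also give an algorithm that does not know $\Delta$ and matches our full lower bound up to logarithmic factors. It does so at every accuracy when $S_h\le S_lG$, and at every sufficiently small accuracy otherwise.

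## 1 Motivation

A goal-conditioned hierarchical agent has two parts. A high-level policy sees a coarse state and issues sub-goals. A low-level policy sees a local state and the current sub-goal, and chooses primitive actions. Each part faces a smaller problem than a flat agent does, so one hopes that the pair can be learned from fewer episodes.

Robert, Pike-Burke and Faisal [16] gave a lower bound for this framework, equal to the larger of the flat bounds for the two levels. They asked whether accounting for the interaction between the levels would refine it, and whether an algorithm could match it.

We show that the interaction changes the order of the sample complexity. One low-level policy must serve every high-level state on the agent's route. To choose a route, the agent must therefore find out whether the demands along it are compatible. This can take far more data than estimating the return of one policy, and it may have to be repeated for every route.

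Our contributions are the following:

- We prove a lower bound with an interaction term in which the sizes of the two levels multiply (Sec. 3). It holds even for lossless decompositions, where the flat and hierarchical optima coincide.
- We determine how this term depends on the return $\Delta$ lost to the hierarchy. It grows from order $1/\epsilon$ to order $1/\epsilon^2$, which tells us when counting the levels separately gives the right answer (Sec. 3.1).
- We give an algorithm that plays only hierarchical policies and adapts to $\Delta$. It attains the lower bound up to logarithmic factors and one term of order $1/\epsilon$ (Sec. 4).

## 2 Background

Early theory for HRL studied given options [10] and repeated sub-problems [17]. Regret bounds for learning both levels appear in [7] and, for sparse rewards, in [8]. The closest recent work is that of Jonsson et al. [13]. In their model, one low-level kernel shared by all sub-goals determines the high-level dynamics. They assume that low-level policies of nearly optimal value have nearly the same effect on the high level. For small failure probability they obtain the upper bound $\tilde O(S_lAH_h^4H_l^6/\epsilon^2)$, where $H_h$ and $H_l$ are the two horizons. They also observe that their bounds are inconsistent with the lower bound of [16]. We therefore state exactly which kernels are unknown, and we allow the low-level kernel either to depend on the sub-goal or not. Like [16], we do not make the assumption of [13] on low-level policies.

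Competing with a restricted policy class is the subject of agnostic RL [11]. Lower bounds quadratic in the number of states are known for reward-free exploration [12], where the learner must prepare for every reward. Here there is one known reward. As far as we know, the bound of [16] is the strongest published one for this framework.

### 2.1 Episodic Markov Decision Processes

An episode of a Markov Decision Process (MDP) lasts $H$ steps. Rewards are known and lie in $[0,1]$; step penalties can be shifted and scaled to this range. Transition kernels are unknown and do not depend on time. We write $V^\pi$ for the expected return of a policy $\pi$, and $[n]=\{1,\dots,n\}$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

### 2.2 Episodic Hierarchical MDPs

We use the decomposition of [16]. That paper leaves open how the high-level kernel depends on the low-level policy. We let it do so through the outcome of each sub-episode.

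**State spaces:** A state is a pair $(x,y)\in\mathcal S_h\times\mathcal S_l$. We call $x$ a *room* and $y$ a *cell*. There are $S_h$ rooms and $S_l$ cells.

**Action spaces:** There are $A$ primitive actions and $G=|\mathcal A_h|$ sub-goals. Each sub-goal $g$ has a known target $T_g$ of one or two cells, labelled $+$ and $-$.

**Horizons:** An episode consists of $H_h$ sub-episodes of $H_l$ steps, so $H=H_hH_l$. A sub-goal is chosen at the start of each sub-episode.

**Initial state distributions:** The first room is drawn from $p_h$. After the sub-goal is chosen in room $x$, an entry cell is drawn from $p_l(\cdot|x)$.

**Transition functions:** The cell moves according to $P_l(\cdot|y,g,a)$, which is the same in every room. Once in $T_g$, it stays put until the sub-episode ends. The *outcome* $o\in\{+,-,0\}$ is the label of the target cell reached, or $0$ if none was reached. The next room is drawn from $P_h(\cdot|x,g,o)$. Thus each low-level policy induces an MDP on the rooms.

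The sub-goals are partitioned into $B$ known classes, and $P_l$ depends on $g$ only through its class. The count in [16] corresponds to $B=G$, and goal-independent dynamics to $B=1$. All of $p_h,p_l,P_l,P_h$ are unknown.

**Reward functions:** The low-level reward is $r_l=\mathbb 1\{y\in T_g\}$. The task reward at each step is a known function $r(x,r_l)\in[0,1]$.

**Definition 2.1.** A *pair* $\pi=(\pi_l,\pi_h)$ consists of deterministic maps $g=\pi_h(k,x)$ and $a=\pi_l(t,y,g)$. Here $k$ indexes the sub-episode and $t$ the step within it. A *best pair* maximises the task return $V^\pi$, and its return is denoted $V^{\rm hier}$.

A *flat* policy may use the whole state and both clocks for every decision. Let $V^*$ be the optimal flat return. The *gap* of the instance is $V^*-V^{\rm hier}$, and the instance is *lossless* if its gap is zero. For fixed sizes and horizons, $\mathfrak M(\Delta)$ denotes the instances with gap at most $\Delta$. Thus $\mathfrak M(H)$ contains all instances.

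Following [5], call a pair *recursively optimal* if $\pi_l$ maximises the expected sum of $r_l$ for every room and sub-goal, and $\pi_h$ is a best response to $\pi_l$. In [16], such a pair is treated as the best hierarchical policy. The two notions can differ, and our results cover both.

### 2.3 Probably-Approximately Correct RL

**Definition 2.2.** An algorithm is $(\epsilon,\delta)$-PAC on a class of instances if, on each of them, it stops after a possibly random number $N$ of episodes and returns a pair $\hat\pi$ with $V^{\hat\pi}\ge V^{\rm hier}-\epsilon$ with probability at least $1-\delta$.

The algorithm observes whole trajectories and may explore with any policy. In [16], an algorithm must play $\epsilon$-optimal pairs after episode $N$. Such an algorithm meets Definition 2.2 by returning its next pair, so our lower bounds apply to it.

### 2.4 Running Example

Consider a maze of identical rooms whose hallways are two cells wide. The high level chooses a hallway and the low level walks to it. The lane by which the agent leaves can affect where it arrives.

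Two rooms may call for different lanes from the same cell under the same sub-goal. The low level cannot tell these rooms apart, so it must disappoint one of them. The maze is lossless if some optimal route has no such conflict. The learner must still find that route among many that are equally good for a flat agent.

## 3 Lower Bound on the Sample Complexity of HRL

Building on the flat bound of [4], Theorem 3.1 of [16] states that

$$\mathbb E[N]=\Omega\Big(\max\Big(\frac{S_lGAH_l^2}{\epsilon^2}\ln\frac1{\delta+c_l},\ \frac{S_hGH_h^2}{\epsilon^2}\ln\frac1{\delta+c_h}\Big)\Big) \tag{1}$$

for constants $c_l,c_h>0$. Our bound involves two quantities:

$$K=S_lBA+S_hG,\qquad D=S_l^2BA+S_hG\min(S_h,\,S_lG).$$

Up to a constant, $K$ is the number of unknown distributions. In $D$, each is weighted by the number of low-level decisions that it can put in conflict.

**Theorem 3.1.** *There are absolute constants $c,\delta_0>0$ with the following property. Let $S_l,S_h\ge700$, $A,G\ge2$, $B\le S_h$, $H_l\ge2\log_2S_l$ and $H_h\ge2\log_2S_h$. Let $\Delta\in[0,H]$, $\epsilon\in(0,cH]$ and $\delta\in(0,\delta_0]$. For every algorithm that is $(\epsilon,\delta)$-PAC on $\mathfrak M(\Delta)$, some instance in $\mathfrak M(\Delta)$ forces*

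$$\mathbb E[N]\ \ge\ c\left(\frac{KH^2}{\epsilon^2}\ln\frac1\delta+\frac{DH(\Delta+\epsilon)}{\epsilon^2}\right). \tag{2}$$

*If $B>S_h$, the same holds with $B$ replaced by $S_h$ in $D$, and $K$ unchanged.*

For $B=G$, the first term already implies (1). That term comes from the tree construction of [6], which is also the reason for the conditions on the horizons. The second term is our main contribution.

**Sketch of the proof:** Appendix A.1 has the details. It does not use (1).

(i) We take a system of parity equations on $d$ variables, with three variables per equation. Each of $m$ arms gives noisy samples of its own right-hand side. One right-hand side is solvable and the others are far from solvable. At signal strength $\rho$, finding the solvable one takes $\Omega(md/\rho^2)$ samples. This use of sparse linear systems comes from property testing [2, 1].

(ii) We make the agent play the clause–variable game from the theory of two-prover proofs [9]. In one construction the high level answers for equations and the low level answers for variables. In a second, the low level plays both roles. A near-best pair must select the solvable arm.

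(iii) The game is reached with probability about $(\Delta+\epsilon)/H$, and $\rho$ is about $\epsilon/(\Delta+\epsilon)$. When $\rho=1$, the best pair always wins the game, so the instance is lossless.

The bound does not depend on which notion of optimal hierarchical policy is used.

**Proposition 3.2.** *For $B=G$, Theorem 3.1 remains true when $\mathfrak M(\Delta)$ is replaced by its subclass in which every recursively optimal pair is a best pair.*

Appendix A.2 gives the proof. At $\Delta=0$, the flat, hierarchical and recursive optima all agree on this subclass.

### 3.1 Interpretation of the Sample Complexity Bound

**State abstraction:** If $S_h\ge S_lG$, then $D\ge S_hS_lG^2$. The size $S_hS_l$ of the original state space returns, although all rooms share their dynamics.

**Lossless decompositions:** At $\Delta=0$ the interaction still costs $\Omega(DH/\epsilon)$ episodes. For example, take $A=G=2$, constant $S_h,H_h,\delta$, a horizon $H_l=\Theta(\log S_l)$ and $\epsilon=cH$. Finding a good pair takes $\Omega(S_l^2)$ episodes. A good flat policy can be found in $\tilde O(S_l)$ episodes, because the flat rate $\tilde O(SAH^3/\epsilon^2)$ for $S$ states holds at all accuracies [18].

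**The gap:** At fixed $\delta$, the first term of (2) dominates exactly when $\Delta+\epsilon=O(HK/D)$. Since $D/K\ge\min(S_l,S_h)$, a hierarchy must be very nearly lossless for a separate count of the levels to be accurate.

**Temporal abstraction:** The full horizon $H$ appears for both levels. One mistake at either level can forfeit the rest of the episode.

**High-level action space:** In a maze with many rooms, the cost grows as $G^2$, even when $B=1$. Sub-goals add both routes to compare and low-level decisions to coordinate.

## 4 Uncertainty-Driven Hierarchical Exploration

Call each unknown distribution a *row*. There are three types:

- the $S_lBA$ rows of $P_l$;
- the $S_h$ rows of $p_l$;
- the $3S_hG+1$ rows of $P_h$ and $p_h$, which we call room rows.

Let $K_0$ be the total number of rows. For row $i$, let $K_{(i)}$ be the number of rows of its type and $q_i\in\{S_l,S_h\}$ its alphabet size. An episode draws from rows at most $T=1+H_h(H_l+2)$ times. Given a budget $N$, set

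$$\beta_i=q_i\ln(1+NT)+\ln\frac{4K_0NT}{\delta},\qquad \Lambda=120\sum_i\beta_i,\qquad \alpha_i=\frac{\Lambda}{3K_{(i)}}.$$

After $n_i$ samples of row $i$, let $\hat P_i$ be its empirical distribution and let $\zeta_i=\min(1,\alpha_i/n_i)$. If $n_i=0$, take $\hat P_i$ uniform and $\zeta_i=1$. The *uncertainty* of a pair is

$$\hat U^\pi=\hat{\mathbb E}^\pi\Big[1-\prod_t(1-\zeta_{i_t})\Big],$$

where $i_1,i_2,\dots$ are the rows drawn from in an episode of the empirical model. Exploring with bonuses of order $1/n_i$ is an idea of [15].

**Algorithm 1: Uncertainty-Driven Hierarchical Exploration**

1. In each of $N$ episodes, compute $\hat P$ and $\zeta$ from the earlier episodes, and play a pair that maximises $\hat U^\pi$.
2. Select the episode in which this maximum was smallest.
3. Return a best pair of the empirical model used in that episode.

**Theorem 4.1.** *Let $\epsilon\in(0,H]$ and $\delta\in(0,1/2]$. For every $\Delta\in[0,H]$, Algorithm 1 is $(\epsilon,\delta)$-PAC on $\mathfrak M(\Delta)$ once $N$ exceeds*

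$$\tilde O\left(\frac{KH^2}{\epsilon^2}\ln\frac1\delta+\frac{DH(\Delta+\epsilon)}{\epsilon^2}+\frac{S_h^2GH}{\epsilon}\right). \tag{3}$$

*Here $\tilde O$ hides a squared logarithm of the sizes, $H$, $H/\epsilon$ and $\ln(1/\delta)$.*

**Sketch of the proof:** Appendix A.3 has the details.

(i) A potential argument shows that every pair has small uncertainty in the selected episode.

(ii) We split the value function of a pair into three parts: the flat optimum, the loss due to $\pi_l$, and the further loss due to $\pi_h$. This adapts the reference–advantage decomposition of [20].

(iii) The first part is a single function and costs $K$. The second costs $D$, but its total variance is $O(H(\Delta+\epsilon))$ for near-best pairs. The third contributes only at order $1/\epsilon$. As in [19], variances are bounded over a whole episode.

**Corollary 4.2.** *Under the conditions of Theorem 3.1 with $B\le S_h$, suppose that $S_h\le S_lG$ or $\epsilon\le\max(H,\Delta S_lG)/S_h$. Then the minimax sample complexity on $\mathfrak M(\Delta)$ is*

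$$\tilde\Theta\left(\frac{KH^2}{\epsilon^2}\ln\frac1\delta+\frac{DH(\Delta+\epsilon)}{\epsilon^2}\right).$$

*Proof.* In each case, the last term of (3) is at most a constant times one of the other two. ∎

## 5 Conclusion

The interaction between the levels of a goal-conditioned hierarchy costs $DH(\Delta+\epsilon)/\epsilon^2$ episodes. This refines the bound of [16] by a polynomial factor and shows that no algorithm can match that bound in general, even on lossless instances. Algorithm 1 matches the refined bound.

Some questions remain. When $S_h>S_lG$ and $\epsilon$ is large, our bounds differ by the last term of (3). They also differ when $B>S_h$. Algorithm 1 optimises over all pairs, and we make no claim about its running time. Finally, our results are worst-case and tabular, and we have not studied how often such conflicts arise in practical tasks.

## A Appendix

We identify the signs $\pm$ with $\pm1$. We write $h^2(P,Q)=\sum_\omega(\sqrt{P(\omega)}-\sqrt{Q(\omega)})^2$ for the squared Hellinger distance. It is subadditive over product measures and is at most $\mathrm{KL}(P\|Q)$.

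### A.1 Proof of Theorem 3.1

#### A.1.1 Finding a solvable system

Fix $d\ge1$, and put $J=48d$ and $\tau=1/(4700\cdot257)$. Consider triples $(v_{j1},v_{j2},v_{j3})\in[d]^3$ for $j\in[J]$, with repetitions allowed. Call $I\subseteq[J]$ *even* if every variable occurs an even number of times in the triples indexed by $I$.

**Lemma A.1.** *The triples can be chosen so that $\sum_{I\ne\emptyset\text{ even}}\tau^{|I|}\le1/256$.*

*Proof.* Draw all entries independently and uniformly. If a set of size $k$ is even, its $3k$ entries can be matched into equal pairs. There are at most $(3k)^{3k/2}$ matchings, so this has probability at most $(3k/d)^{3k/2}$. There are at most $(eJ/k)^k$ sets of size $k$. For $k\le48d$,

$$\frac{eJ}{k}\Big(\frac{3k}{d}\Big)^{3/2}\le1728e<4700.$$

The expected sum is therefore at most $\sum_{k\ge1}257^{-k}=1/256$. ∎

Fix such triples. An assignment $z\in\{\pm\}^d$ defines the *codeword* $\xi(z)\in\{\pm\}^J$ by $\xi(z)_j=z_{v_{j1}}z_{v_{j2}}z_{v_{j3}}$. A word is *far* if its Hamming distance from every codeword is at least $J/4$. By Hoeffding's inequality, a uniform word fails to be far with probability at most $2^de^{-J/8}<1/32$.

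Let $\rho\in(0,1]$. Pulling an arm with word $\xi$ returns a uniform $j\in[J]$ and a sign $\sigma$ with conditional mean $\rho\xi_j$. A *planted configuration* consists of $m\ge2$ arms, of which one carries a codeword and the others carry far words.

**Lemma A.2.** *Suppose a procedure returns the codeword arm with probability at least $15/16$ on every planted configuration. Then it makes at least $c\,md/\rho^2$ pulls in expectation on one of them.*

*Proof.* Put $n=\lfloor\tau J/(2\rho^2)\rfloor$. Let $Q_0$ be the law of $n$ pulls of an arm with a uniform word. Let $Q_1$ be the law when the word is $\xi(z)$ with $z$ uniform.

Condition on the sampled indices, and let $n_j$ count the occurrences of $j$. Let $P_j^\pm$ be the law of the signs seen at $j$ when $\xi_j=\pm$. Define $\phi_j=(P_j^+-P_j^-)/(P_j^++P_j^-)$. Under $Q_0$, the $\phi_j$ are conditionally independent and centred, and

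$$\mathbb E\phi_j^2=\sum\frac{(P_j^+-P_j^-)^2}{2(P_j^++P_j^-)}\le h^2(P_j^+,P_j^-)\le2n_j\big(1-\sqrt{1-\rho^2}\big)\le2n_j\rho^2.$$

The likelihood ratio is

$$\frac{dQ_1}{dQ_0}=\mathbb E_z\prod_j\big(1+\xi(z)_j\phi_j\big)=\sum_{I\text{ even}}\ \prod_{j\in I}\phi_j.$$

The summands are orthogonal, and the multinomial counts satisfy $\mathbb E\prod_{j\in I}n_j\le(n/J)^{|I|}$. Lemma A.1 gives

$$\chi^2(Q_1\|Q_0)\le\sum_{I\neq\emptyset\text{ even}}(2\rho^2n/J)^{|I|}\le1/256.$$

So $Q_0$ and $Q_1$ are within $1/32$ in total variation. If the uniform word is conditioned to be far, they are within $1/16$.

Let $\bar N$ be the largest expected number of pulls over planted configurations. Stop the procedure without an answer if it attempts more than $16\bar N$ pulls. By Markov's inequality, it still succeeds with probability at least $7/8$.

Under $\mathbb P_0$, give all arms independent uniform far words. Under $\mathbb P_i$, give arm $i$ the word $\xi(z)$ with $z$ uniform instead. Let $E_i$ be the event that the stopped procedure returns $i$ or pulls $i$ more than $n$ times. This event depends on arm $i$ only through its first $n$ samples. Hence

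$$\mathbb P_0(E_i)\ge\mathbb P_i(E_i)-1/16\ge13/16.$$

At most $1+16\bar N/(n+1)$ of the events $E_i$ occur together. Therefore $16\bar N/(n+1)\ge13m/16-1\ge5m/16$. Since $n+1\ge24\tau d/\rho^2$, the claim follows. ∎

#### A.1.2 The game

A strategy consists of an assignment $z$ and an answer rule. The rule maps each $(j,\sigma)$ to signs $(a_1,a_2,a_3)$ with product $\sigma$. To play on an arm, draw $(j,\sigma)$ from it and then draw a uniform position $q\in\{1,2,3\}$. The strategy loses if $a_q\ne z_{v_{jq}}$.

If $\sigma=\xi(z)_j$, all three answers can agree with $z$. Otherwise at least one must disagree, and exactly one is possible. On an arm with word $\xi$, the least probability of losing with assignment $z$ is thus

$$\frac13\Big(\frac{1-\rho}2+\rho\,\frac{\operatorname{dist}(\xi,\xi(z))}{J}\Big). \tag{4}$$

Its minimum over $z$ is $L_0=(1-\rho)/6$ on the codeword arm, and at least $L_0+\rho/12$ on a far arm.

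We implement the game by a directed graph, the *game block*. Each $(j,\sigma)$ is the root of a binary tree of depth two, whose branches choose $a_1$ and $a_2$. We set $a_3=\sigma a_1a_2$. From a leaf, every control leads to the *literal node* $(v_{jq},a_q)$ with $q$ uniform. The block has $14J+2d=674d$ nodes.

At every binary choice below, the first control takes one branch and all other controls take the other.

#### A.1.3 The instances

Let $u_l$ and $u_h$ be the largest powers of two not exceeding $S_l/700$ and $S_h/700$. Put $\lambda=\log_2u_l$.

**Cells.** All instances use the following cells.

- A binary *selection tree* has $u_l$ leaves. Unless stated otherwise, its leaves lead to a uniform root of the game block.
- The game block has $u_l$ variables.
- A *corridor* has $\lambda+3$ cells. Its last cell leads to one of $u_l$ *variable cells* $v$, drawn from the law $\nu$ of $v_{jq}$ for uniform $(j,q)$. At $v$, the action chooses between the literal cells $(v,+)$ and $(v,-)$.
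- Two binary *exit trees*, labelled $+$ and $-$, each have $u_l$ absorbing leaves. At each literal cell, the action chooses the root of one exit tree.

This uses at most $684u_l<S_l$ cells. The remaining cells are absorbing dead ends. The target $T_g$ consists of leaf number $g\bmod u_l$ in each exit tree, labelled by its tree.

From the selection root and from the start of the corridor, a literal cell is reached at the same time $\lambda+4$. An exit leaf is then reached at time $2\lambda+5<H_l$.

**Rooms.** There are two absorbing rooms, *good* and *bad*. The task reward is $1$ in the good room and $0$ elsewhere. Unless stated otherwise, a room's entry cell is a fixed literal cell and its transitions ignore the outcome. Unused rooms are absorbing.

Fix $p\in(0,1]$. We build two families of instances, each indexed by planted configurations.

**Family I: arms at the high level.** The episode starts at the root of a binary tree of rooms with $u_h$ leaves, navigated by sub-goals. The rooms also contain a game block with $d=\min(u_h,u_lG)$ variables. In total we use at most $678u_h\le S_h$ rooms.

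The $m=u_hG$ arms are the pairs (leaf, sub-goal). With probability $1-p$, an arm leads to the bad room. Otherwise it is pulled and leads to the root $(j,\sigma)$.

Give each variable $v$ its own pair $(y_v,g_v)$ of a literal cell and a sub-goal. The literal room $(v,s)$ has entry cell $y_v$. It leads to the good room if the sub-goal is $g_v$ and the outcome is $s$. Otherwise it leads to the bad room.

Reaching the good room earns $R=H_l(H_h-\log_2u_h-5)\ge H/2$. The high-level policy determines an arm and an answer rule. The low-level policy determines an assignment: $z_v$ is the exit tree chosen by $\pi_l(0,y_v,g_v)$. If this strategy loses with probability $L$, then

$$V^\pi\le pR(1-L). \tag{5}$$

Every arm and strategy can be realised with equality, by issuing $g_v$ in the literal rooms and steering to the target.

**Family II: arms at the low level.** Let $B'=\min(B,u_h)$, and choose sub-goals $g_1,\dots,g_{B'}$ from distinct classes. In the initial room, $g_b$ leads to each of the rooms $(b,+)$ and $(b,-)$ with probability $p/2$, and otherwise to the bad room. Other sub-goals lead to the bad room.

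Room $(b,+)$ is entered at the selection root, and room $(b,-)$ at the start of the corridor. Room $(b,s)$ leads to the good room if the sub-goal is $g_b$ and the outcome is $s$. Otherwise it leads to the bad room.

The $m=B'u_lA$ arms are the triples (class of $g_b$, selection leaf, action). Each leads to a root $(j,\sigma)$ of the game block of cells, drawn by pulling that arm. Here $d=u_l$, and reaching the good room earns $R=H_l(H_h-2)\ge H/2$.

A pair that starts with none of the $g_b$ has value zero. Consider a pair that starts with $g_b$. Under $g_b$, its low-level policy determines an arm and an answer rule. It also determines the exit tree $\chi(v,s)$ chosen at each literal cell at time $\lambda+4$. The same $\chi$ is used in both rooms.

Let $Z=\{v:\chi(v,+)=\chi(v,-)=+\}$. For $v\notin Z$, choose $z_v$ with $\chi(v,-z_v)=-$. For $v\in Z$, choose $z_v$ arbitrarily. Let $L$ be the probability that the resulting strategy loses.

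Room $(b,-)$ fails with probability at least $\nu(Z)$. Room $(b,+)$ fails whenever the strategy loses on a variable outside $Z$. The tested variable has law $\nu$, so this has probability at least $L-\nu(Z)$. Adding the two gives

$$V^\pi\le pR(1-L/2). \tag{6}$$

Again every arm and strategy can be realised with equality. Issue $g_b$ throughout, set $\chi(v,s)=sz_v$, move from each variable cell $v$ to $(v,-z_v)$, and steer to the target.

#### A.1.4 The interaction term

Take $\epsilon\le H/49$ and $\delta\le1/16$, and set

$$p=\frac{\max(\Delta,49\epsilon)}{H},\qquad \rho=\frac{49\epsilon}{pH}.$$

In both families, no policy earns more than $pR$. By (4)–(6), the gap is at most

$$pRL_0\le pH(1-\rho)=\max(\Delta-49\epsilon,0)\le\Delta.$$

So the instances belong to $\mathfrak M(\Delta)$, including when $\Delta=0$.

A pair that does not select the codeword arm falls short of $V^{\rm hier}$ by at least $pR\rho/24\ge49\epsilon/48>\epsilon$. An $(\epsilon,\delta)$-PAC algorithm therefore identifies that arm with probability at least $15/16$.

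Only the arms depend on the configuration. Under any exploration policy, an episode can be simulated with at most one pull, and a pull is needed with conditional probability at most $p$. The expected number of pulls is thus at most $p\,\mathbb E[N]$. By Lemma A.2, some instance forces

$$\mathbb E[N]\ge\frac{c\,md}{p\rho^2}\ge c\,\frac{md\,H(\Delta+\epsilon)}{\epsilon^2}.$$

In Family I, $md\ge c\,S_hG\min(S_h,S_lG)$. In Family II, $md\ge c\,S_l^2A\min(B,S_h)$.

#### A.1.5 The first term

We use Theorem 1 of [14]. For $m\ge2$ Bernoulli arms and $\gamma,\delta$ below absolute constants, any procedure that returns a $\gamma$-optimal arm with probability at least $1-\delta$ on every instance needs at least $c\,m\gamma^{-2}\ln(1/\delta)$ expected pulls on some instance.

For the high level, take the room tree of Family I. Let each of its $u_hG$ arms lead directly to the good room with an unknown probability, and otherwise to the bad room.

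For the low level, let the initial room be entered at the selection root. Under any sub-goal, it leads to the good room on outcome $+$ and to the bad room otherwise. Each of the $Bu_lA$ triples (class, selection leaf, action) leads to the root of the $+$ exit tree with an unknown probability, and otherwise to the root of the $-$ tree.

In both cases an episode makes one pull. A pair that selects an arm of mean $\theta$ earns at most $R\theta$, for a fixed $R\ge H/2$, and equality is attainable. No flat policy does better than the best arm, so these instances are lossless. Taking $\gamma=3\epsilon/H$ gives the lower bounds $c\,S_hGH^2\epsilon^{-2}\ln(1/\delta)$ and $c\,S_lBAH^2\epsilon^{-2}\ln(1/\delta)$.

The largest of our four bounds is at least their average, which proves (2). ∎

*Remark.* The proof also works with single-cell targets. Keep only the leaf in the $+$ tree, and read failure to reach it as the answer $-$.

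### A.2 Proof of Proposition 3.2

Let $M$ be one of the instances above, with two-cell targets. All paths from a given cell to the exit leaves have the same length. Every low-level policy that steers to its target is therefore optimal for $r_l$. In particular, $M$ has a best pair whose low-level policy $\pi_l$ is time-independent and optimal for $r_l$.

For $\eta\in(0,1)$, define $M^\eta$ as follows. At each $(y,g)$ with $y\notin T_g$, every action other than $\pi_l(y,g)$ leads to a dead end with probability $\eta$, and otherwise acts as in $M$. This is allowed because $B=G$.

A dead end produces outcome $0$, which is either ignored or leads to the bad room. So no pair or flat policy gains value, and our best pair keeps its value. Hence $M^\eta\in\mathfrak M(\Delta)$, and every $\epsilon$-accurate pair for $M^\eta$ is $\epsilon$-accurate for $M$.

From every entry cell, $\pi_l$ reaches its target before time $H_l$. In $M^\eta$, any deviation along the way strictly lowers the low-level value. Every optimal low-level policy therefore generates the same trajectories as $\pi_l$. It follows that every recursively optimal pair of $M^\eta$ is a best pair.

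Suppose an algorithm is $(\epsilon,\delta)$-PAC on the subclass, with $\mathbb E[N]\le\bar N$ on all of it. The laws of its first $n$ episodes in $M$ and $M^\eta$ differ by at most $nH\eta$ in total variation. Letting $\eta\to0$ gives

$$\mathbb E_M[\min(N,n)]\le\bar N,\qquad \mathbb P_M(N\le n,\ \hat\pi\text{ is }\epsilon\text{-accurate})\ge1-\delta-\bar N/n.$$

Now let $n\to\infty$. The algorithm is $(\epsilon,\delta)$-PAC on all the instances of Appendix A.1, with $\mathbb E[N]\le\bar N$. The lower bound proved there applies to $\bar N$. ∎

### A.3 Proof of Theorem 4.1

Divide the rewards by $H$, so that all values lie in $[0,1]$, and put $\bar\Delta=\Delta/H$. Let $\ell=\ln(eNHS_lS_hGA)$.

Unroll an episode into a layered MDP with states $s_1,\dots,s_{T+1}$. One step draws the initial room. Each sub-episode then has one step that chooses the sub-goal and draws the entry cell, $H_l$ low-level steps, and one step that draws the next room. At the start of a sub-episode the state is $(k,x)$. Within it, the state also records $t$, $g$ and $y$.

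Each step draws from one row, except for the deterministic waiting steps in a target. At those steps we set $\zeta$ and all error terms to zero. For a fixed pair, $Pf(s)$ and $\operatorname{Var}f(s)$ denote the true mean and variance of $f$ at the next state, and $\hat Pf(s)$ its empirical mean. We write $h^2(s)=h^2(\hat P_i,P_i)$ for the row $i$ used at $s$.

Let $V^*$ now denote the optimal flat value function. Let $\tilde V$ be the optimal value function when actions are fixed by $\pi_l$ and only sub-goals are optimised. That optimum is attained by a pair, so $\tilde V(s_1)\le V^{\rm hier}$.

#### A.3.1 Concentration

For $f$ with values in $[0,1]$,

$$|(\hat P-P)f|\le2\sqrt{h^2\operatorname{Var}f}+h^2. \tag{7}$$

To see this, centre $f$ under $P$, write $\hat P-P=2\sqrt P(\sqrt{\hat P}-\sqrt P)+(\sqrt{\hat P}-\sqrt P)^2$, and apply Cauchy–Schwarz.

Generate each row's samples in advance as an i.i.d. sequence. Each of the following three events holds with probability at least $1-\delta/4$, simultaneously over all steps, controls and sample sizes $1\le n_i\le NT$.

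**(E1)** We have $h^2(\hat P_i,P_i)\le\beta_i/n_i$.

This follows from a union bound and the method of types, which gives $\mathbb P(\mathrm{KL}(\hat P_i\|P_i)>x)\le(n_i+1)^{q_i}e^{-n_ix}$ [3, Theorem 11.2.1].

**(E2)** For $f=V^*$ and $\mu_i=\ell+\ln(1/\delta)$,

$$|(\hat P-P)f|\le C\sqrt{\mu_i\operatorname{Var}f/n_i}+C\mu_i/n_i. \tag{8}$$

This is Bernstein's inequality with a union bound.

**(E3)** For every $\pi_l$, inequality (8) holds with $f=V^*-\tilde V$ and $\mu_i=d_i\ell+\ln(1/\delta)$. Here $d_i=\min(S_h,S_lG)$ for room rows and $d_i=S_l$ for the others.

When $d_i=q_i$, this follows from (7) and the method of types. It remains to treat room rows with $d_i=S_lG$.

Summarise $\pi_l$ by three numbers for each entry cell and sub-goal: the probabilities of the outcomes $+$ and $-$, and the expected fraction of steps spent in the target. Suppose two summaries differ by at most $\eta$ in each coordinate. The induced room MDPs then differ by at most $\eta/H_h$ in rewards and $2\eta$ in total variation. Their optimal values differ by at most $3H_h\eta$ at every $(k,x)$.

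Take $\eta=1/(3H_hNT)$, and choose one policy from each occupied cube of a grid of side $\eta$. The logarithm of the number chosen is at most $CS_lG\ell$, and the choice does not depend on the data. Bernstein's inequality gives (8) for all chosen policies. For any other policy, $f$ is uniformly within $1/(NT)\le1/n_i$ of a chosen function on the states $(k,x)$. This changes the left side of (8) by at most $2/n_i$, and $\sqrt{\operatorname{Var}f}$ by at most $1/n_i$. So (8) extends to all policies.

Assume (E1)–(E3) from now on.

#### A.3.2 Total variance

Fix an episode and a pair $\pi$, and write $\hat U=\hat U^\pi$. Define

$$\gamma_t=\prod_{t'\le t}(1-\zeta(s_{t'})),\qquad \gamma_0=1,\qquad \langle f\rangle=\hat{\mathbb E}^\pi\sum_{t=1}^T\gamma_tf(s_t).$$

Telescoping gives $\langle\zeta\rangle\le\hat{\mathbb E}^\pi\sum_t\gamma_{t-1}\zeta(s_t)=\hat U$.

Only steps with $\zeta<1$ contribute to $\langle\cdot\rangle$. If such a step uses row $i$, then $1/n_i=\zeta_i/\alpha_i$. We have $\alpha_i\ge40\beta_i$. Also, $K_{(i)}\mu_i\le\sum_j\mu_j$ for any nonnegative $\mu$ that is constant on each type of row. Hence

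$$\langle h^2\rangle\le\frac{\hat U}{40},\qquad \langle\mu/n\rangle\le\frac{3\hat U}{\Lambda}\sum_j\mu_j. \tag{9}$$

**Lemma A.3.** *If $0\le W\le1$ and $PW\le W$, then $\langle\operatorname{Var}W\rangle\le4W(s_1)+18\langle h^2\rangle$.*

*Proof.* The map $\psi(w)=2w-w^2$ is increasing and $2$-Lipschitz from $[0,1]$ to itself. Therefore

$$\operatorname{Var}W=\psi(PW)-P\psi(W)\le\big[\psi(W)-\hat P\psi(W)\big]+(\hat P-P)\psi(W).$$

Apply $\langle\cdot\rangle$. Since $\gamma_t\le\gamma_{t-1}$, the bracket telescopes to at most $\psi(W(s_1))\le2W(s_1)$. By (7), the last term is pointwise at most

$$4\sqrt{h^2\operatorname{Var}W}+h^2\le\tfrac12\operatorname{Var}W+9h^2.$$

Rearranging proves the lemma. ∎

#### A.3.3 Exploration

Let $U(s)$ be the uncertainty from state $s$ under the true kernels. It satisfies $U=\zeta+(1-\zeta)PU\ge PU$. Subtract this recursion from its empirical version and unroll. Then (7), Lemma A.3 and (9) give

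$$\hat U-U(s_1)=\langle(\hat P-P)U\rangle\le\langle\operatorname{Var}U\rangle+2\langle h^2\rangle\le4U(s_1)+\hat U/2.$$

Thus $\hat U\le10\,U(s_1)$.

Let $Y_n\in[0,1]$ be the realised value of $1-\gamma_T$ in episode $n$. Its conditional mean $U_n$ is $U(s_1)$ for the pair played. If row $i$ is drawn $m_i$ times in that episode, then

$$Y_n\le\sum_i\min\Big(1,\frac{2\alpha_im_i}{n_i+\alpha_i}\Big)\le\sum_i4\alpha_i\ln\frac{n_i+m_i+\alpha_i}{n_i+\alpha_i}.$$

Here we used $\alpha_i\ge1$ and $\min(1,x)\le2\ln(1+x)$. Since $\sum_i\alpha_i=\Lambda$, summing over episodes gives $\sum_nY_n\le4\Lambda\ln(1+NT)$.

For $y\in[0,1]$ we have $e^{-y}\le1-y/2$. So $\exp\sum_n(U_n/2-Y_n)$ is a supermartingale. With probability at least $1-\delta/4$,

$$\sum_nU_n\le2\sum_nY_n+2\ln(4/\delta).$$

The pair played maximises $\hat U^\pi$. In the selected episode, therefore,

$$\max_\pi\hat U^\pi\le C\Lambda\ell/N. \tag{10}$$

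#### A.3.4 Accuracy of the returned pair

Work in the selected episode. Define $a_1\le a_2\le a_3$ by

$$a_j=\frac{\ell\,\big(D_j\ell+K\ln(1/\delta)\big)}{N},\qquad (D_1,D_2,D_3)=(K,\ D,\ D+S_h^2G).$$

The entry rows contribute $S_hS_l\le D$ to both $\sum_id_i$ and $\sum_iq_i$. So these sums are at most $CD_2$ and $CD_3$. By (9) and (10), $\langle\mu/n\rangle$ is at most $Ca_1$ for the weights of (E2) and at most $Ca_2$ for those of (E3). Also $\langle h^2\rangle\le\hat U\le Ca_3$.

Fix a pair $\pi$, and let $e_\pi=V^{\rm hier}-V^\pi(s_1)\ge0$. The evaluation error $E=\hat V^\pi-V^\pi$ satisfies $|E|\le1$ and

$$E=\zeta E+(1-\zeta)\big[\hat PE+(\hat P-P)V^\pi\big].$$

Unrolling gives $|E(s_1)|\le\hat U+|\langle(\hat P-P)V^\pi\rangle|$. Now write

$$V^\pi=V^*-(V^*-\tilde V)-(\tilde V-V^\pi).$$

By the Bellman inequalities, Lemma A.3 applies to $V^*$, to $V^*-V^\pi$ and to $\tilde V-V^\pi$. Their values at $s_1$ are at most $1$, $\bar\Delta+e_\pi$ and $e_\pi$. The function $V^*-\tilde V$ is the difference of the last two. Hence

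$$\langle\operatorname{Var}V^*\rangle\le5,\qquad \langle\operatorname{Var}(V^*-\tilde V)\rangle\le C(\bar\Delta+e_\pi+a_3),\qquad \langle\operatorname{Var}(\tilde V-V^\pi)\rangle\le C(e_\pi+a_3).$$

Apply (E2), (E3) and (7) to the three parts of $V^\pi$, followed by Cauchy–Schwarz. For every pair,

$$
\begin{aligned}
|\hat V^\pi(s_1)-V^\pi(s_1)|&\le C\Big(\sqrt{a_1}+\sqrt{(\bar\Delta+e_\pi+a_3)a_2}+\sqrt{(e_\pi+a_3)a_3}+a_3\Big)\\
&\le\frac{e_\pi}{2}+C\Big(\sqrt{a_1}+\sqrt{\bar\Delta a_2}+a_3\Big).
\end{aligned}
$$

Use this for the returned pair $\hat\pi$ and for a best pair, which has $e_\pi=0$. Since $\hat\pi$ maximises the empirical value, with probability at least $1-\delta$,

$$e_{\hat\pi}\le C\Big(\sqrt{a_1}+\sqrt{\bar\Delta a_2}+a_3\Big).$$

The right side is at most $\epsilon/H$ once $N$ is at least $C\ell^2$ times the expression inside (3). ∎
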